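# A Counting Proof of the Greedy Guarantee for Network Flow Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, An, Zick and Miao introduced a zero-sum game in which a defender randomly staffs $k$ inspection stations against an illegal flow. They showed that their Column and Constraint Generation algorithm, with greedily generated columns, keeps a $1-1/\mathrm e$ guarantee on the amount of flow intercepted. This paper gives: i) a short, self-contained proof of that theorem, in which one count replaces the usual submodularity lemma and telescoping argument; ii) short proofs that the algorithm terminates, that it finds an equilibrium when both subproblems are solved exactly, and that exact column generation is NP-hard; iii) for each $k\ge2$, a run that attains the constant $1-(1-1/k)^k$ given by the proof. The only outside result needed for the guarantee is linear programming duality.

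## 1 Introduction

A border agency has more checkpoints than it can staff, its inspections are imperfect, and smugglers can study its schedule. Guo *et al.* [2016] model this as the Network Flow Interdiction Game (*NFIG*) and solve it by Column and Constraint Generation (*CCG*). The defender's best response is NP-hard to compute, so they also consider a greedy response. Their Theorem 6, which we take as their main theorem, bounds the resulting loss in the whole game. We address the following task:

> *Prove the guarantee for greedy CCG directly from the definition of the game, with as few steps as possible.*

**Our Contributions:** The standard proof of such a guarantee has four steps: i) verify that the intercepted flow is monotone and submodular; ii) telescope over the stations of an optimal allocation and bound each increment by submodularity; iii) solve a linear recurrence; iv) pass from one flow to the game. We replace the first two steps with one observation about sets $A$ and $T$ of stations, where $|T|=k$:

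> *A shipment evades none of the $k$ allocations $A\cup\{i\}$, $i\in T$, unless it evades $A$, and it cannot evade all of them unless it evades $T$.*

Taking expectations gives the recurrence. The proof never forms a marginal gain, orders $T$, or manipulates products of probabilities. It covers all capacities, inspection probabilities, initializations and tie-breaking rules, and it uses no result of Guo *et al.* The two short steps iii) and iv) remain the standard ones.

**Related Work:** The game, the algorithms and the substance of our Proposition 1 and Theorems 2–4 are due to Guo *et al.* [2016]. *CCG* is a relative of the double oracle method [McMahan *et al.*, 2003]. Hellerstein *et al.* [2017] study approximate oracles in general zero-sum games. Bahamondes and Dahan [2024] analyze approximate column generation for an inspection game through supermodularity.

The greedy bound and its recurrence are due to Nemhauser *et al.* [1978]. The shortest general proof we know is Claims 1 and 2 of Chakrabarty and Cote [2023]; see also [Alexanderian, 2025]. It takes submodularity as a hypothesis, which must then be checked for *NFIG*. Our inequality (5) is a rearrangement of the key inequality in that proof, obtained without this check.

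The ingredients of the count are classical. Drawing all random outcomes in advance is the device of Kempe *et al.* [2003], who use it to prove submodularity. The count itself is a form of the pigeonhole argument for maximum coverage [Hochbaum and Pathria, 1998]. What we offer is therefore a shorter derivation, not a new principle for greedy algorithms. Guo *et al.* defer the proofs of their Theorems 5 and 6 to an online appendix. We could not consult those two proofs, so our comparison is with the standard route above.

## 2 Preliminaries

Let $G=(V,E)$ be a finite graph with capacities $c_e\ge0$, a source $s$ and a sink $t\ne s$. Let $\mathcal P\neq\emptyset$ be the set of $s$-$t$ paths. Each station $i\in I$ lies on a node or an edge and has an inspection probability $\tau_i\in[0,1]$. The defender has $k$ resources, with $1\le k<|I|$.

**Strategies:** The defender's pure strategies form the family $\mathcal S$ of $k$-element subsets of $I$. A mixed strategy $\mathbf x\in\mathcal X$ is a distribution on $\mathcal S$. The attacker chooses a flow in
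$$\mathcal F=\Big\{\mathbf f\ge\mathbf 0:\ \sum\nolimits_{p\in\mathcal P:\,e\in p}f_p\le c_e\quad\forall e\in E\Big\}.$$

**Utility:** For any $A\subseteq I$, put
$$\Phi(A,p)=\prod\nolimits_{i\in A:\,i\in p}(1-\tau_i),\qquad U_a(A,\mathbf f)=\sum\nolimits_{p\in\mathcal P}\Phi(A,p)f_p .$$
Thus $U_a(A,\mathbf f)$ is the flow that evades $A$, and it cannot increase when $A$ grows. Let $U_a(\mathbf x,\mathbf f)=\sum_Sx_SU_a(S,\mathbf f)$ and $U_d=-U_a$. The flow intercepted by $\mathbf x$ is $U_d(\mathbf x,\mathbf f)-U_d(\emptyset,\mathbf f)$.

**Equilibrium:** A pair $(\mathbf x^*,\mathbf f^*)$ is a Stackelberg equilibrium (*SE*) if $\mathbf x^*$ minimizes $\max_{\mathbf f\in\mathcal F}U_a(\mathbf x,\mathbf f)$ over $\mathcal X$ and $\mathbf f^*$ maximizes $U_a(\mathbf x^*,\cdot)$ over $\mathcal F$.

## 3 Solution Approach

This section recalls the algorithm and records what holds when it stops. All proofs are in Section A.

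### 3.1 LP Formulation

For nonempty $\mathcal S'\subseteq\mathcal S$ and $\mathcal P'\subseteq\mathcal P$, the restricted program $LP(\mathcal S',\mathcal P')$ is
$$\min_{\mathbf x,\mathbf u\ge\mathbf 0}\ \sum_{e\in E}c_eu_e\quad\text{s.t.}\quad\sum_{S\in\mathcal S'}x_S=1,\qquad R(p)\le0\quad\forall p\in\mathcal P',\tag{1}$$
where $R(p)=\sum_{S\in\mathcal S'}x_S\Phi(S,p)-\sum_{e\in p}u_e$ is the *reduced cost* of $p$. Its dual, over flows supported on $\mathcal P'$, is
$$\max_{z\in\mathbb R,\ \mathbf f\in\mathcal F}\ z\quad\text{s.t.}\quad z\le U_a(S,\mathbf f)\quad\forall S\in\mathcal S'.\tag{2}$$
Both programs are feasible. By LP duality, both have optimal solutions and their optimal values are equal.

### 3.2 Column and Constraint Generation

**Algorithm 1: CCG**

1. Choose any nonempty $\mathcal S'$ and $\mathcal P'$.
2. Compute optimal solutions $(\mathbf x,\mathbf u)$ of (1) and $(z,\mathbf f)$ of (2).
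3. Let $\hat S=ColG(\mathbf f)\in\mathcal S$.
4. If $\hat S\in\mathcal S'$ and $R(p)\le0$ for all $p\in\mathcal P$, return $(\mathbf x,\mathbf f)$.
5. Add $\hat S$ to $\mathcal S'$. If some path has $R(p)>0$, add one such path to $\mathcal P'$. Go to Line 2.

As in the original algorithm, the search for a violated path may start with a heuristic, but the final test in Line 4 is exact. We call *ColG* *exact* if it minimizes $U_a(\cdot,\mathbf f)$ over $\mathcal S$.

**Proposition 1.** *For any ColG routine, CCG stops after finitely many iterations. If it returns $(\mathbf x',\mathbf f')$ and $\hat S$ is the last output of ColG, then*
$$U_a(\mathbf x',\mathbf g)\le U_a(\mathbf x',\mathbf f')\le U_a(\hat S,\mathbf f')\qquad\forall\mathbf g\in\mathcal F.\tag{3}$$
*If ColG is exact, then $(\mathbf x',\mathbf f')$ is an SE.*

## 4 Column Generation (ColG)

The next result explains why an approximate routine is needed. Guo *et al.* prove it from Set Cover. Using Vertex Cover lets every flow-carrying path have three edges.

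**Theorem 2.** *Given a network and a feasible flow $\mathbf f$, listed path by path, minimizing $U_a(\cdot,\mathbf f)$ over $\mathcal S$ is NP-hard.*

### 4.1 Greedy Algorithm

**Algorithm 2: Greedy ColG**

1. Set $A_0=\emptyset$.
2. For $j=0,\dots,k-1$, choose $i\notin A_j$ minimizing $U_a(A_j\cup\{i\},\mathbf f)$, and set $A_{j+1}=A_j\cup\{i\}$.
3. Return $A_k$.

Write $\rho_k=1-(1-1/k)^k$, so that $\rho_k>1-1/\mathrm e$. Theorems 3 and 4 contain Theorems 5 and 6 of Guo *et al.*, respectively.

**Theorem 3.** *For every $\mathbf f\in\mathcal F$ and $T\in\mathcal S$, the output of Algorithm 2 satisfies*
$$U_d(A_k,\mathbf f)-U_d(\emptyset,\mathbf f)\ge\rho_k\big(U_d(T,\mathbf f)-U_d(\emptyset,\mathbf f)\big).$$

**Theorem 4 (Main theorem).** *Let $(\mathbf x^*,\mathbf f^*)$ be an SE, and let CCG with greedy ColG return $(\mathbf x',\mathbf f')$. For every $\rho\in[0,\rho_k]$, and in particular for $\rho=1-1/\mathrm e$,*
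$$U_d(\mathbf x',\mathbf f')-U_d(\emptyset,\mathbf f')\ge\rho\big(U_d(\mathbf x^*,\mathbf f^*)-U_d(\emptyset,\mathbf f')\big).\tag{4}$$

By (3), $\mathbf f'$ is a best response to $\mathbf x'$ in the full game. Hence $U_d(\mathbf x',\mathbf f')$ is the utility that the defender actually secures.

### 4.2 Tightness

The short proof loses nothing in the worst case. To show this, we arrange the classical bad example for greedy coverage (see [Hochbaum and Pathria, 1998]) as a network.

**Proposition 5.** *For every $k\ge2$, there are an NFIG and a run of greedy CCG, with suitable initialization and tie-breaking, in which (4) holds with equality for $\rho=\rho_k$ and both sides are positive.*

## 5 Conclusion

The guarantee for greedy *CCG* follows from counting how many of $k$ allocations a single shipment can evade, together with a one-line recurrence and the stopping rule. The resulting constant is best possible under arbitrary initialization and tie-breaking. The dynamic program of Guo *et al.* for tree-like networks and their convex formulations play no part in this guarantee, and we have not revisited them.

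## A Proofs of Propositions and Theorems

The complete proof of the main theorem consists of A.1, A.3 and A.4.

### A.1 Proof of Proposition 1

A path with $R(p)>0$ is not in $\mathcal P'$. So every iteration except the last enlarges $\mathcal S'$ or $\mathcal P'$, and the algorithm stops. At that point $R(p)\le0$ for every path. For all $\mathbf g\in\mathcal F$ and $S\in\mathcal S'$, therefore,
$$U_a(\mathbf x',\mathbf g)\le\sum_pg_p\sum_{e\in p}u_e\le\sum_ec_eu_e=z\le U_a(S,\mathbf f').$$
Averaging over $S\sim\mathbf x'$ and taking $\mathbf g=\mathbf f'$ gives $z=U_a(\mathbf x',\mathbf f')$. Taking $S=\hat S$ now gives (3).

If *ColG* is exact, then every $\mathbf x\in\mathcal X$ satisfies $U_a(\mathbf x,\mathbf f')\ge U_a(\hat S,\mathbf f')\ge\max_{\mathbf g}U_a(\mathbf x',\mathbf g)$. Hence $\mathbf x'$ is optimal, and $\mathbf f'$ is a best response to it by (3). ∎

### A.2 Proof of Theorem 2

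Deciding whether a graph $H$ has a vertex cover of size $k$ is NP-complete [Karp, 1972], and we may assume $1\le k<|V(H)|$. Join new nodes $s$ and $t$ to every node of $H$, and give all edges capacity $|E(H)|$. Put a station with $\tau_i=1$ on each node of $H$. For each edge $ab$ of $H$, send one unit along $(s,a,b,t)$. This flow $\mathbf f$ is feasible, and $U_a(S,\mathbf f)$ counts the edges of $H$ that $S$ does not cover. The minimum is zero exactly when $H$ has a vertex cover of size $k$. ∎

### A.3 Proof of Theorem 3

Fix a path $p$. Let each station $i$ on $p$ raise an alarm independently with probability $\tau_i$; the other stations raise none. Call a set of stations *silent* if it raises no alarm. A set $B$ is then silent with probability $\Phi(B,p)$.

For $A\subseteq I$, consider the $k$ sets $A\cup\{i\}$, indexed by $i\in T$. None is silent unless $A$ is, and they are not all silent unless $T$ is. So the number of silent ones is at most
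$$(k-1)\,\mathbf 1[A\text{ is silent}]+\mathbf 1[T\text{ is silent}].$$
Take expectations, multiply by $f_p$ and sum over $p$:
$$\sum_{i\in T}U_a(A\cup\{i\},\mathbf f)\le(k-1)\,U_a(A,\mathbf f)+U_a(T,\mathbf f).\tag{5}$$

Let $r_j=U_a(A_j,\mathbf f)$ and $w=U_a(T,\mathbf f)$. For $A=A_j$ with $j<k$, each term on the left of (5) is at least $r_{j+1}$. This is the greedy rule if $i\notin A_j$, and it is $r_j\ge r_{j+1}$ otherwise. Hence $kr_{j+1}\le(k-1)r_j+w$, that is,
$$r_{j+1}-w\le(1-1/k)(r_j-w).$$
After $k$ steps, $r_k-w\le(1-\rho_k)(r_0-w)$. This rearranges to $r_0-r_k\ge\rho_k(r_0-w)$, which is the claim. ∎

### A.4 Proof of Theorem 4

Let $v^*=U_a(\mathbf x^*,\mathbf f^*)$ and $r_0=U_a(\emptyset,\mathbf f')$. Since $\mathbf f^*$ is a best response, $U_a(\mathbf x^*,\mathbf f')\le v^*$. So some $T\in\mathcal S$ has $w:=U_a(T,\mathbf f')\le v^*$. Also $w\le r_0$. The last column $\hat S$ is the greedy response to $\mathbf f'$, so (3) and Theorem 3 give
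$$r_0-U_a(\mathbf x',\mathbf f')\ \ge\ r_0-U_a(\hat S,\mathbf f')\ \ge\ \rho\,(r_0-w)\ \ge\ \rho\,(r_0-v^*).$$
Since $U_d=-U_a$, this is (4). ∎

### A.5 Proof of Proposition 5

Let $q=1-1/k$. Take nodes $s,t,a_1,\dots,a_k,b_1,\dots,b_k$, with a station of inspection probability $1$ on each $a_i$ and each $b_j$. For all $i$ and $j$, let $\mathbf f$ send $q^{j-1}/k^2$ along $(s,a_i,b_j,t)$ and $q^k/k$ along $(s,a_i,t)$. The total flow is $1$. The graph consists of the edges of these paths, with capacities equal to their loads. The set $\{a_1,\dots,a_k\}$ meets every $s$-$t$ path, so $U_a(\mathbf x^*,\mathbf f^*)=0$.

Start with these paths as $\mathcal P'$ and with $\mathcal S'=\{B\}$, where $B=\{b_1,\dots,b_k\}$. Let $x_B=1$, and let $u_e$ be $1$ on the edges $a_it$ and $0$ elsewhere. A path avoiding $B$ ends with some edge $a_it$, so $R(p)\le0$ for all $p\in\mathcal P$. Moreover $\sum_ec_eu_e=q^k=U_a(B,\mathbf f)$. Thus $(\mathbf x,\mathbf u)$ and $(q^k,\mathbf f)$ are optimal for (1) and (2).

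Once $b_1,\dots,b_j$ are chosen, with $0\le j<k$, the surviving flow is $q^j$. Each $a_i$ would intercept $q^j/k$ of it, and each $b_l$ with $l>j$ would intercept $q^{l-1}/k$. So the greedy rule may choose $b_{j+1}$, and Algorithm 2 may return $B$. Then *CCG* stops, and both sides of (4) with $\rho=\rho_k$ equal $1-q^k$. ∎
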